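\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\nustar}{\boldsymbol{\nu}^*}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\convd}{\stackrel{\rm d}{\longrightarrow}}

\begin{document}
\title{Runs estimators of cluster indices:\\ the best and the worst anchoring maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
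\maketitle

\begin{abstract}
A runs estimator of a cluster index is built from an anchoring map, and the usual anchors are known to give the same limiting variance. We determine how much the anchor can change the bias, by proving sharp bounds over all anchors that depend on the exceedances only. For the extremal index, the classical runs estimator is the worst, the maximum is the best anchor that is stable under restriction, and the central exceedance is the best overall. A linear combination of a best and a worst anchor has no run length bias. It is asymptotically normal at the usual rate, with an explicit bounded variance, for run lengths up to a fixed fraction of the sample size.
\end{abstract}

\section{Introduction}
Let $\X=\{\X_j,j\in\Z\}$ be a stationary, regularly varying time series in $\R^d$. Let $u_n$ be a high threshold, and put $w_n=\pr(|\X_0|>u_n)$ and $k_n=nw_n$. Exceedances of $u_n$ come in clusters. A \textit{cluster index} $\nustar(H)$ is the limiting mean of a functional $H$ of the rescaled cluster, divided by the mean cluster size. Standard examples are:
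\begin{itemize}
\item the (candidate) extremal index $\vartheta$, for $H_1(\x)=\ind{\sup_j|\x_j|>1}$;
\item the cluster size distribution, for $H_2(\x)=\ind{\#\{j:|\x_j|>1\}=m}$;
\item the stop-loss index, for $H_3(\x)=\ind{\sum_j(x_j-1)_+>\eta}$ and $d=1$.
\end{itemize}
An \textit{anchoring map} $\A$ selects one time in each cluster, for example the time of the first exceedance, of the last one, or of the maximum; see \cite{BP,Ha,KS}. The corresponding \textit{runs estimator} inspects the window of radius $r_n$ around each exceedance, and evaluates $H$ on this window if its centre is its anchor. For $H_1$ and the first or last exceedance, this is the classical runs estimator studied in \cite{Hs,SW,WN,DN}.

Cissokho and Kulik \cite{CK} proved a central limit theorem for the three anchors just named, under the assumption $r_nw_n\to0$. The limiting variance does not depend on the anchor, and no linear combination of anchors reduces it. They did not obtain a formula for the bias. In their simulations for the extremal index the bias is large, and it is slightly smaller for the maximum than for the other two anchors. This suggests the following question.
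\begin{center}
\textit{Among all anchoring maps, which is the best, and how much does it gain?}
\end{center}

Theorem \ref{thm:bounds} answers it for all anchors determined by the times and values of the exceedances, and for a class of functionals that contains $H_1,H_2,H_3$. For the extremal index the answer reads as follows. Let $\lambda\approx\vartheta r_nw_n$ be the mean number of clusters in $r_n$ time units. Up to an explicit error, the run length multiplies the mean of the runs statistic by a factor that is at least $e^{-\lambda}$ and at most $e^{-\lambda}\cosh\lambda$. Three values are distinguished:
\begin{align}\label{eq:three}
\underbrace{e^{-\lambda}}_{\text{first or last exceedance}}\ \le\
\underbrace{e^{-\lambda}\,\frac{\sinh\lambda}{\lambda}}_{\text{maximum}}\ \le\
\underbrace{e^{-\lambda}\cosh\lambda}_{\text{central exceedance}}\ \le\ 1\;.
\end{align}
The \textit{central exceedance} is the one closest to the midpoint between the first and the last. The middle value is the best possible for anchors that are stable under restriction to subintervals, as the three usual ones are.

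The optimal factor equals $(1+e^{-2\lambda})/2$, and $e^{-2\lambda}$ is the factor of the worst anchor at twice the run length. Hence a linear combination of anchors, although useless for the variance, removes the run length bias to all orders. We implement it with a second optimal anchor, which leads to a simple formula. Let $t_i$ be the successive times at which the $(k_n+1)$th largest norm is exceeded, read modulo $n$. The estimator is
\begin{align}\label{eq:estimator}
\widehat\vartheta_{n,r}=\frac{2\,\#\{i:(t_{i-1}+r,t_i+r]\text{ contains some }t_j\}-\#\{i:t_i-t_{i-1}>2r+1\}}{k_n}\;.
\end{align}
Theorem \ref{thm:clt} shows that $\sqrt{k_n}(\widehat\vartheta_{n,r_n}-\vartheta)$ is asymptotically centred normal whenever $r_nw_n\to\tau\in[0,\infty]$. For geometrically mixing series, all run lengths between a multiple of $\log n$ and $n/7$ are allowed. For $\tau=0$ the variance is the one in \cite{CK}, and it never exceeds that value by more than $2\vartheta/3$.

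Two of the expressions in \eqref{eq:three} are familiar. The first comes from the exponential limit of interexceedance times \cite{FS}; the resulting bias of the classical runs estimator is discussed in \cite{Hs,SW}. The second is the retention probability in Mat\'ern's second hard-core model \cite{Ma}. To our knowledge their extremal character, the third expression and the estimator \eqref{eq:estimator} are new. Higher order comparisons of blocks estimators, where no anchor is involved, are given in \cite{ChK}. The corrections in \cite{GHM,Dr} combine several thresholds in order to cancel the leading bias term. Logarithmic blocks estimators allow $\tau\in(0,\infty)$, but their variance grows exponentially in $\tau$; see \cite{RSF}. The intervals estimator \cite{FS} takes another route and uses moments of the interexceedance times in place of a run length.

Section \ref{sec:prel} fixes the notation and introduces the anchors. The two theorems are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:example}. Section \ref{sec:proofs} contains the proofs.

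\section{Preliminaries}\label{sec:prel}
We recall what is needed on regularly varying time series, for which \cite{KS} is a general reference, and we define the classes of functionals and anchors to be compared.

\subsection{Notation}
Fix a norm $|\cdot|$ on $\R^d$. For $\x\in(\R^d)^\Z$, let $\x_{i,j}$ be the sequence that agrees with $\x$ on $[i,j]$ and is zero elsewhere, and let $\x^*_{i,j}=\max_{i\le l\le j}|\x_l|$. The \textit{exceedances} of $\x$ are the times $j$ with $|\x_j|>1$. Their number is $\exc(\x)$. Functionals and anchors are only applied to sequences with $1\le\exc(\x)<\infty$. The backshift operator is $B$. We assume throughout that $|\X_0|$ has a continuous distribution.

\subsection{Classes of functions}
Let $\mathcal H$ be the class of measurable $[0,1]$-valued functionals that depend on $\x$ only through the unordered collection, with multiplicities, of the values $\x_j$ such that $|\x_j|>1$. It contains $H_1,H_2,H_3$. No continuity is required.

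\subsection{Tail process and anticlustering}
The tail process $\Y$ is the limit, in finite-dimensional distributions, of $\X/u$ given $|\X_0|>u$, as $u\to\infty$; see \cite{BS}. We put $\vartheta=\pr(\sup_{j\le-1}|\Y_j|\le1)$. For integers $\ell_n\to\infty$, condition $\mathcal S(\ell_n,u_n)$ requires that for all $s,t>0$,
\begin{align*}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1{w_n}\sum_{j=m}^{\ell_n}\pr(|\X_0|>su_n,|\X_j|>tu_n)=0\;.
\end{align*}
It implies $\vartheta>0$ (see \cite[Proposition 4.2]{BS}). By termwise convergence it also gives
\begin{align}\label{eq:second-moment}
\lim_{n\to\infty}\frac1{w_n}\sum_{|j|\le\ell_n}\pr(|\X_0|>u_n,|\X_j|>u_n)=\sum_{j\in\Z}\pr(|\Y_j|>1)<\infty\;.
\end{align}
The common limiting variance of the blocks and runs estimators of $\vartheta$ in \cite{DN,CK} is
\begin{align*}
\sigma^2=\nustar(\{H_1-\vartheta\exc\}^2)=\vartheta^2\sum_{j\in\Z}\pr(|\Y_j|>1)-\vartheta\;.
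\end{align*}

\subsection{Anchoring maps}
\begin{definition}
An \emph{exceedance anchor} is a measurable map $\A$ such that $\A(\x)$ is an exceedance of $\x$, depends only on the times and values of the exceedances, and satisfies $\A(B\x)=\A(\x)+1$. It is \emph{stable} if $\A(\x_{i,j})=\A(\x)$ whenever $i\le\A(\x)\le j$.
\end{definition}
Some restriction on the use of small values is needed. An unrestricted map could detect the zeros that pad a window and return its centre, so that every exceedance would be counted. Stability is the property called stability under restrictions in \cite{SS}. We use five exceedance anchors:
\begin{itemize}
\item the first maximum $\A^{(0)}$, the first exceedance $\A^{(1)}$ and the last exceedance $\A^{(2)}$;
\item the \textit{central} anchor $\A^{(c)}$, the exceedance closest to $(\A^{(1)}+\A^{(2)})/2$, with ties resolved in favour of the earlier one;
\item the \textit{lagged} anchor $\A^{[r]}(\x)=\min\{j\ge\A^{(2)}(\x)-r:|\x_j|>1\}$.
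\end{itemize}
The first three are stable, but the other two are not. If the exceedances of $\x$ are $-1,0,2$, then $\A^{(c)}$ and $\A^{[2]}$ select $0$ in $\x$ and $-1$ in $\x_{-1,1}$. So they violate even the weaker restriction property for symmetric windows used in \cite[Section 2.4]{CK}.

\section{Bias and central limit theorem for runs estimators}\label{sec:main}
We first bound the mean of the runs statistic, for a fixed threshold and uniformly in the anchor. We then state the limit theorem for \eqref{eq:estimator}.

\subsection{Runs estimator}
For a threshold $u$ and a run length $r$, let $w=\pr(|\X_0|>u)$ and
\begin{align}\label{eq:chi}
\chi_i=H(\X_{i-r,i+r}/u)\,\ind{\A(\X_{i-r,i+r}/u)=i}\,\ind{|\X_i|>u}\;.
\end{align}
The runs statistic of \cite{CK} is $(nw)^{-1}\sum_{i=1}^n\chi_i$. Its mean is
\begin{align*}
\mu_r(H,\A)=\E[\chi_0]/w\;.
\end{align*}
The data-based estimator $\widehat\xi_{n,r}(H,\A)$ is $k_n^{-1}\sum_{i=1}^n\chi_i$, where $u$ is replaced with the $(k_n+1)$th largest value $\widehat u_n$ of $|\X_1|,\dots,|\X_n|$. In this estimator we extend the sample periodically, which avoids boundary effects for long runs.

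\subsection{Mixing assumptions}
Let $\beta_j$ be the $\beta$-mixing coefficient between $\sigma(\X_i,i\le0)$ and $\sigma(\X_i,i\ge j)$. We use an auxiliary integer $\ell\ge2$, which does not enter any estimator. Define
\begin{align*}
\epsilon=\ell w+\ell\beta_{[\ell/2]}/w\;,\qquad
\vartheta_\ell=\vartheta_\ell(u)=\pr(\X^*_{-\ell,-1}\le u\mid|\X_0|>u)\;.
\end{align*}
Under geometric mixing one can take $\ell$ of order $\log(1/w)$, and then $\epsilon=O(w\log(1/w))$.

Call $j$ a \textit{start} if $|\X_j|>u$ and $\X^*_{j-\ell,j-1}\le u$. The \textit{cluster} at a start $j$ is
\begin{align*}
Z_j=\big(u^{-1}\X_{j+i}\ind{|\X_{j+i}|>u}\big)_{0\le i\le\ell}\;.
\end{align*}
If $j$ is not a start, put $Z_j=0$. Thus $p:=\pr(Z_0\ne0)=\vartheta_\ell w$, which we assume to be positive. Let $h_m$ be the mean of $H$ on the concatenation of $m$ independent clusters, each with the law of $Z_0$ given $Z_0\neq0$. Then $\vartheta_\ell h_1$ is the version of $\nustar(H)$ at the finite level $u$. It depends neither on $r$ nor on $\A$.

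\subsection{The best and the worst anchors}
Put $\lambda=rp$. For a sequence $\pi=(\pi_m)_{m\ge1}$ let
\begin{align*}
M(\pi)=\vartheta_\ell\sum_{m\ge1}e^{-2\lambda}\frac{(2\lambda)^{m-1}}{(m-1)!}\,\pi_mh_m\;.
\end{align*}
One should read $\pi_m$ as the probability that the cluster at the centre of a window is selected, given that the window contains $m$ clusters. Let $M^-,M^0,M^+$ correspond to $\pi_1=1$ and, for $m\ge2$,
\begin{align*}
\pi_m^-=2^{1-m}\;,\qquad\pi_m^0=\frac1m\;,\qquad\pi_m^+=\frac12\;.
\end{align*}

\begin{theorem}\label{thm:bounds}
There is an absolute constant $C$ such that the following statements hold for all $H\in\mathcal H$ and $r\ge3\ell$, with $\delta=C\epsilon(1+rw)$.
\begin{itemize}
\item[\rm(i)] Every exceedance anchor satisfies $M^--\delta\le\mu_r(H,\A)\le M^++\delta$.
\item[\rm(ii)] Every stable exceedance anchor satisfies $\mu_r(H,\A)\le M^0+\delta$.
\item[\rm(iii)] These bounds are attained: $\mu_r(H,\A)$ is within $\delta$ of $M^-$ for $\A^{(1)}$ and $\A^{(2)}$, of $M^0$ for $\A^{(0)}$, and of $M^+$ for $\A^{(c)}$ and $\A^{[r]}$.
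\end{itemize}
\end{theorem}

For $H=H_1$ we have $h_m=1$, and $M^-,M^0,M^+$ are $\vartheta_\ell$ times the three factors in \eqref{eq:three}. The order agrees with the tables in \cite{CK}, where $\A^{(1)}$ and $\A^{(2)}$ give equal medians and $\A^{(0)}$ gives larger ones. The central anchor is optimal for all run lengths at once.

For general $H$, a Taylor expansion at $\lambda=0$ gives
\begin{align}\label{eq:expansion}
M(\pi)=\vartheta_\ell\big\{h_1+\lambda(h_2-2h_1)+2\lambda^2(h_1-h_2+\pi_3h_3)+O(\lambda^3)\big\}\;.
\end{align}
The first order bias is therefore the same for all exceedance anchors. The anchor acts at the second order, where the extreme values of $\pi_3$ are $1/4$ and $1/2$, and the largest value for a stable anchor is $1/3$. This term dominates $\delta$ when $\epsilon=o(\vartheta_\ell\lambda^2)$. For small $\lambda$, the anchors attaining $M^+$ have the smallest run length bias if $h_2<2h_1$, as for the extremal index. If $h_2>2h_1$ the bias is positive, and those attaining $M^-$ are the best.

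\subsection{Central limit theorem}
Define
\begin{align}\label{eq:combination}
\widehat\vartheta_{n,r}=2\,\widehat\xi_{n,r}(H_1,\A^{[r]})-\widehat\xi_{n,2r+1}(H_1,\A^{(1)})\;.
\end{align}
This is \eqref{eq:estimator}. Indeed, if $R$ is the last exceedance in $[t_i,t_i+r]$, then $t_i$ is the lagged anchor of its window if and only if $t_{i-1}<R-r$.

Let $k_n\to\infty$ be integers with $k_n/n\to0$, and choose $u_n$ so that $nw_n=k_n$.
\begin{hypothesis}\label{hyp}
There are $0<s_0<1<t_0$ and integers $\ell_n\to\infty$ such that $\mathcal S(\ell_n,u_n)$ holds and, with $\epsilon_n$ the value of $\epsilon$ at $(u_n,\ell_n)$,
\begin{subequations}
\begin{align}
&\lim_{n\to\infty}\ell_n/\sqrt{k_n}=\lim_{n\to\infty}\sqrt{k_n}\,\epsilon_n=0\;,\label{eq:rates}\\
&\lim_{n\to\infty}\sqrt{k_n}\sup_{s\in[s_0,t_0]}|\vartheta_{\ell_n}(su_n)-\vartheta|=0\;.\label{eq:bias}
\end{align}
\end{subequations}
\end{hypothesis}
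Let
\begin{align}\label{eq:kappa}
\kappa(\lambda)=\frac23+2(1-\lambda)e^{-2\lambda}-\frac83e^{-3\lambda}\;,\qquad\kappa(\infty)=\frac23\;.
\end{align}
We have $\kappa(0)=0$ and $e^{2\lambda}\kappa'(\lambda)=4\lambda-6+8e^{-\lambda}\ge4\log2-2>0$. Thus $\kappa$ increases strictly from $0$ to $2/3$.

\begin{theorem}\label{thm:clt}
Let $\X$ be stationary and regularly varying, and let Assumption \ref{hyp} hold. If $3\ell_n\le r_n\le n/7$ and $r_nw_n\to\tau\in[0,\infty]$, then
\begin{align*}
\sqrt{k_n}\,\big(\widehat\vartheta_{n,r_n}-\vartheta\big)\convd N\big(0,\ \sigma^2+\vartheta\,\kappa(\vartheta\tau)\big)\;.
\end{align*}
\end{theorem}
By passing to subsequences, the estimator is $\sqrt{k_n}$-consistent for every sequence $r_n$ in this range.

\subsubsection{Comments on the conditions}
Assumption \ref{hyp} does not involve $r_n$. Condition \eqref{eq:bias} is the usual bias condition for the classical runs estimator, but it is imposed at one short run length $\ell_n$, which need not be known. It controls the bias due to the finite threshold, which \eqref{eq:combination} does not remove.

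No single anchor behaves in this way. Under Assumption \ref{hyp}, if $r_n\ge3\ell_n$ and $r_nw_n\to0$, then Theorem \ref{thm:bounds} and \eqref{eq:expansion} give, uniformly over exceedance anchors,
\begin{align}\label{eq:single}
\sqrt{k_n}\{\mu_{r_n}(H_1,\A)-\vartheta\}=-\{\vartheta^2+o(1)\}\sqrt{k_n}\,r_nw_n+o(1)\;.
\end{align}
Nor can stable anchors replace $\A^{[r]}$ in \eqref{eq:combination}, since their means are at most $1/(2rw)+\delta$.

We do not claim that the variance is minimal for a given $\tau$. In our normalization, the sliding blocks estimator of \cite[Corollary 4.3]{RSF} has $2\lambda^{-2}(e^\lambda-1-\lambda-\lambda^2/2)$ in place of $\kappa(\lambda)$. This is smaller for small $\lambda$, but it is unbounded.

\section{Example}\label{sec:example}
The following table evaluates \eqref{eq:three} and \eqref{eq:kappa}.
\begin{center}
\begin{tabular}{lccccc}\toprule
$\lambda$&0.1&0.5&1&2&$\infty$\\\midrule
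first or last exceedance&0.905&0.607&0.368&0.135&0\\
maximum&0.906&0.632&0.432&0.245&0\\
central or lagged anchor&0.909&0.684&0.568&0.509&0.5\\\midrule
$\kappa(\lambda)$&0.165&0.440&0.534&0.623&0.667\\\bottomrule
\end{tabular}
\end{center}

All conditions can be checked directly for the following Markov chain from \cite{WN}. With probability $1-\vartheta$ put $X_j=X_{j-1}$, and otherwise draw $X_j$ afresh from a Pareto distribution. Then $\beta_j\le(1-\vartheta)^j$ and
\begin{align*}
\pr(X_j>tu\mid X_0>su)\le(1-\vartheta)^j+\pr(X_0>tu)\;,\qquad
\vartheta_\ell(u)=\vartheta(1-w)(1-\vartheta w)^{\ell-1}\;.
\end{align*}
Moreover, $\pr(Y_j>1)=(1-\vartheta)^{|j|}$, so that $\sigma^2=\vartheta(1-\vartheta)$. Assumption \ref{hyp} holds for $k_n=[n^\gamma]$, $0<\gamma<2/3$, with $\ell_n$ a large multiple of $\log n$.

Take $\gamma=0.6$. In the regime $r_nw_n\to0$, \eqref{eq:single} shows that the bias of a single anchor is negligible only if $r_n=o(n^{0.1})$. Theorem \ref{thm:clt} applies up to $r_n=n/7$.

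\section{Proofs}\label{sec:proofs}
In Section \ref{sec:coupling} we compare the clusters with independent ones. This is a tool of a standard kind, which combines declumping as in \cite{AGG} with sequential coupling as in \cite{Se}. Theorem \ref{thm:bounds} is proved in Section \ref{sec:proof-bounds}. Sections \ref{sec:gaps} and \ref{sec:poisson} study the numerator of \eqref{eq:estimator} for deterministic sets and for Poisson processes. Section \ref{sec:proof-clt} completes the proof of Theorem \ref{thm:clt}. Until that section, the constants in $O(\cdot)$ are absolute.

\subsection{Coupling of clusters}\label{sec:coupling}
Exceedances here refer to $\X/u$. If $J\subset\{j:|j|\ge\ell/2\}$, then
\begin{align}\label{eq:pair}
\pr\big(|\X_0|>u,\ \max_{j\in J}|\X_j|>u\big)\le\#J\,(w^2+\beta_{[\ell/2]})=\#J\,w\epsilon/\ell\;.
\end{align}
Starts are more than $\ell$ apart, so the intervals $[j,j+\ell]$ attached to the starts $j$ are disjoint. Call an exceedance \textit{covered} if it lies in one of them. Let $U_j$ be the event that $j$ is an exceedance and that $[j-2\ell,j-\ell)$ contains another one. If $j$ is an uncovered exceedance, then the earliest exceedance in $[j-\ell,j]$ is not a start, so $U_j$ occurs. Hence
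\begin{align}\label{eq:uncovered}
\pr(j\text{ is an uncovered exceedance})\le\pr(U_j)\le w\epsilon\;.
\end{align}
For nonnegative $\{\eta_i\}$, jointly stationary with $\X$, shifting each summand gives
\begin{align}\label{eq:transport}
\E\Big[\ind{Z_0\ne0}\sum_{i=0}^\ell\eta_i\ind{|\X_i|>u}\Big]=\E\big[\eta_0\ind{0\text{ is a covered exceedance}}\big]\;.
\end{align}
In particular $\E[\exc(Z_0)]\le w$.

\begin{lemma}\label{lem:coupling}
{\rm(i)} Let $Z^\circ=(Z_j)_{j\ne0}$ and let $\widetilde Z$ be a copy of $Z_0$, independent of $\X$. If $f$ is measurable and $|f(\cdot,z)|\le\exc(z)$, then
$\E f(Z^\circ,Z_0)-\E f(Z^\circ,\widetilde Z)=O(w\epsilon)$.

{\rm(ii)} For every $N$ there are, on an extended probability space, independent copies $Z_1^\dag,\dots,Z_N^\dag$ of $Z_0$ such that for all $j\le N$,
\begin{align*}
\pr(Z_j\ne Z_j^\dag)\le\E\big[\{\exc(Z_j)+\exc(Z_j^\dag)\}\ind{Z_j\ne Z_j^\dag}\big]=O(w\epsilon)\;.
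\end{align*}
\end{lemma}
\begin{proof}
(i) Obtain $Z'$ from $Z^\circ$ by setting the entries with $|j|\le3\ell$ to zero. Replacing $Z^\circ$ with $Z'$ changes $\E f(Z^\circ,\widetilde Z)$ by at most $2w\cdot6\ell w$. It changes $\E f(Z^\circ,Z_0)$ by at most $2\E[\exc(Z_0)\ind{Z^\circ\ne Z'}]$. If $0$ and $j$ are starts, $0<|j|\le3\ell$, and $i\in[0,\ell]$ is an exceedance, then $\ell<|j-i|\le4\ell$. So the last expectation is $O(w\epsilon)$, by \eqref{eq:transport} and \eqref{eq:pair}.

Now $Z_0$ is a function of $\X_{-\ell,\ell}$, and $Z'$ is a function of $(\X_j)_{|j|>2\ell}$. Three applications of the definition of $\beta_\ell$ show that the laws of $(Z',Z_0)$ and $(Z',\widetilde Z)$ are within $3\beta_\ell$ in total variation. Since $|f|\le\ell+1$, the remaining error is $O(\ell\beta_\ell)=O(w\epsilon)$.

(ii) Let $P$ be the law of $Z_0$ and $P_j$ the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$. Given all previous pairs, draw $(Z_j,Z_j^\dag)$ from a maximal coupling of $P_j$ and $P$. The first coordinates have the correct joint law, so the construction can be joined to $\X$. The second coordinates are independent with law $P$. The expectation in the statement equals $\E\int\exc\,\rmd|P_j-P|$. Bound it by (i), after a shift, taking for $f$ the product of $\exc(z)$ and the sign of a jointly measurable density of $P_j-P$ with respect to $P_j+P$.
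\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}}\label{sec:proof-bounds}
We write $\simeq$ for equality up to $O(\epsilon(1+rw))$.

A \textit{configuration} is a sequence $z=(z_j)$ of possible values of $Z_0$ with finitely many, and at least one, nonzero entries. Their indices are called the \textit{sites} of $z$. Define $H(z)$ by concatenating the entries. A \textit{selection} is a measurable, shift-equivariant map $\phi$ that picks one site of each configuration.

Call $z$ \textit{separated} if its sites are more than $\ell$ apart. In that case let $\x(z)$ be the sequence that carries $z_j$ on $[j,j+\ell]$ for each site $j$, and is zero elsewhere. An exceedance anchor $\A$ induces a selection $\phi_\A$. For separated $z$, it is the site $j$ such that $\A(\x(z))\in[j,j+\ell]$. For other $z$, it is the first site.

Let $W_{-r},\dots,W_r$ be independent copies of $Z_0$, and let $W_j=0$ for $|j|>r$. Write $\pr^0$ and $\E^0$ for conditioning on $W_0\ne0$. For a selection $\phi$ put
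\begin{align*}
I(\phi)=w^{-1}\E[H(W)\ind{\phi(W)=0}]=\vartheta_\ell\,\E^0[H(W)\ind{\phi(W)=0}]\;,
\end{align*}
where the integrand is zero if $W_0=0$. Let $S$ be the event that the sites of $W$ are more than $\ell$ apart modulo $2r+1$. It implies that $W$ is separated, and
\begin{align}\label{eq:separated}
\pr^0(S^c)\le2\ell p+(2r+1)\ell p^2\simeq0\;.
\end{align}

\paragraph{Step 1. Reduction to independent clusters.}
We show that $\mu_r(H,\A)\simeq I(\phi_\A)$. By \eqref{eq:uncovered} and \eqref{eq:transport},
\begin{align*}
\mu_r(H,\A)\simeq w^{-1}\E\Big[\ind{Z_0\ne0}\sum_{i=0}^\ell\chi_i\Big]\;.
\end{align*}
Let $G$ be the event that no exceedance $j$ satisfies $\big||j|-r\big|\le\ell$ and that all exceedances in $[-r,r]$ are covered. On $G\cap\{Z_0\ne0\}$, each of the windows $\X_{i-r,i+r}/u$, $0\le i\le\ell$, has the same exceedance times and values as $\x(Z_{-r,r})$. On this event, therefore,
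\begin{align*}
\sum_{i=0}^\ell\chi_i=f(Z_{-r,r})\;,\qquad\text{where } f(z)=H(z)\ind{\phi_\A(z)=0}\;.
\end{align*}
On $G^c\cap\{Z_0\neq0\}$ the two sides differ by at most $\exc(Z_0)$. By \eqref{eq:transport}, $\E[\exc(Z_0)\mathbf 1_{G^c}]$ is at most the probability that $|\X_0|>u$ and one of the following events occurs.
\begin{itemize}
\item There is an exceedance $j$ with $\big||j|-r\big|\le2\ell$. This contributes $O(w\epsilon)$, by \eqref{eq:pair}.
\item $U_j$ occurs for some $|j|\le3\ell$. Then $[-5\ell,3\ell]$ contains two exceedances more than $\ell$ apart. One of them is at distance at least $\ell/2$ from $0$, and \eqref{eq:pair} gives $O(w\epsilon)$ again.
\item $U_j$ occurs for some $3\ell<|j|\le2r$. Apply mixing to the union over positive $j$ and to the union over negative $j$. By \eqref{eq:uncovered}, the contribution is at most $4rw^2\epsilon+2\beta_\ell$.
\end{itemize}
Hence $\mu_r(H,\A)\simeq w^{-1}\E f(Z_{-r,r})$.

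Since $0\le f(z)\le\ind{z_0\ne0}$, Lemma \ref{lem:coupling}(i) lets us replace $Z_0$ with an independent copy, at a cost $O(w\epsilon)$ in $\E f$. By Lemma \ref{lem:coupling}(ii), the other entries agree with independent ones outside an event of probability $O(rw\epsilon)$. That event can be taken independent of the copy of $Z_0$, which is nonzero with probability $p\le w$. The second replacement thus costs $O(rw^2\epsilon)$, and the claim follows.

\paragraph{Step 2. The extreme selections.}
The \textit{shape} $s$ of a configuration is its translate whose first site is $0$. Let $\rho=\rho(s)$ be the last site of $s$. On the event that the first and last sites of $W$ are $t$ and $t+\rho$, the shape has a sub-probability law that is the same for all $t\in[-r,r-\rho]$. Let $\gamma$ be the sum of these laws over $0\le\rho\le2r$, one for each $\rho$.

We have $\phi(W)=t+\phi(s)$. This vanishes only for $t=-\phi(s)$, and that position is admissible exactly when $\rho-r\le\phi(s)\le r$. Therefore
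\begin{align}\label{eq:shape}
I(\phi)=w^{-1}\int H(s)\,\ind{\rho(s)-r\le\phi(s)\le r}\,\gamma(\rmd s)\;.
\end{align}
This expression can be optimized separately for each shape.

As $0\le\phi(s)\le\rho$, the indicator is at least $\ind{\rho\le r}$, with equality if $\phi(s)\in\{0,\rho\}$. Let $\phi^-$ select the first site. Let $\phi^+$ select the first site that is not smaller than $\rho-r$. If $[\rho-r,r]$ contains any site, then it contains $\phi^+(s)$. Consequently, for every selection $\phi$,
\begin{align}\label{eq:sandwich}
I(\phi_{\A^{(1)}})=I(\phi_{\A^{(2)}})=I(\phi^-)\le I(\phi)\le I(\phi^+)\;.
\end{align}

Next we show that $I(\phi_\A)\simeq I(\phi^+)$ for $\A=\A^{(c)}$ and $\A=\A^{[r]}$. Suppose that $s$ is separated, has no site within $\ell$ of $\rho-r$, and satisfies $\phi^+(s)\le r$. The first exceedance of $\x(s)$ is $0$ and the last is some $\rho'\in[\rho,\rho+\ell]$. The interval $[\rho'-r,r]$ contains the exceedance $\phi^+(s)$. So it contains $\A^{[r]}(\x(s))$. Being symmetric about $\rho'/2$, it also contains $\A^{(c)}(\x(s))$. In both cases the selected site lies in $[\rho-r-\ell,r]$, and hence, by our supposition, in $[\rho-r,r]$.

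By \eqref{eq:shape} it follows that, with $R$ the last site of $W$,
\begin{align*}
0\le I(\phi^+)-I(\phi_\A)\le\pr^0(S^c)+\pr^0(W\text{ has a site within }\ell\text{ of }R-r)\;.
\end{align*}
The site $0$ is within $\ell$ of $R-r$ with probability at most $(\ell+1)p$. Conditioning on $R$, the other sites contribute at most $(2\ell+1)p$. With \eqref{eq:separated}, this proves the claim.

\paragraph{Step 3. Their values.}
Let $m(W)$ be the number of sites. Under $\pr^0$ the numbers of sites on the two sides of $0$ are independent and binomial with parameters $(r,p)$. Given the sites, $H(W)$ has mean $h_{m(W)}$. Replacing both binomial laws with the Poisson law of mean $\lambda$ costs at most $2rp^2\simeq0$ in total variation. Since $\phi^-(W)=0$ means that there is no site to the left of $0$,
\begin{align*}
I(\phi^-)\simeq\vartheta_\ell\, e^{-\lambda}\sum_{m\ge1}e^{-\lambda}\frac{\lambda^{m-1}}{(m-1)!}h_m=M^-\;.
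\end{align*}
Let $g$ and $g'=r-R$ be the numbers of terminal zeros in $(W_{-r},\dots,W_{-1})$ and in $(W_1,\dots,W_r)$. Under $\pr^0$ we have $\phi^+(W)=0$ if and only if $g\ge g'$. Exchanging the two blocks preserves both $\pr^0$ and $H(W)$. Thus
\begin{align*}
\E^0[H(W)\ind{g\ge g'}]=\tfrac12\E^0[H(W)]+\tfrac12\E^0[H(W)\ind{g=g'}]\;.
\end{align*}
The event $g=g'=r$ is the event $m(W)=1$, while $\pr^0(g=g'<r)\le p$. Hence $I(\phi^+)\simeq M^+$.

On $S$, the selection induced by $\A^{(0)}$ picks the entry with the largest maximum. Ties have probability zero, because the entries are independent and $|\X_0|$ has no atoms. Given the sites, the nonzero entries are exchangeable, and $H$ is symmetric in them. So
\begin{align}\label{eq:max}
I(\phi_{\A^{(0)}})\simeq\vartheta_\ell\,\E^0[H(W)/m(W)]\simeq M^0\;.
\end{align}
Together with Steps 1 and 2, this proves (i) and (iii).

\paragraph{Step 4. Stable anchors.}
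We wrap the window around a circle; for related extremal problems on functions of sliding windows, see \cite{TW}. For $j$ modulo $2r+1$, let $W^{(j)}$ be the cyclic rotation of $(W_{-r},\dots,W_r)$ that brings $W_j$ to position $0$. It has the law of $W$, and the rotation changes neither $H(W)$ nor $S$.

We claim that, on $S$, at most one $j$ satisfies $\phi_\A(W^{(j)})=0$. Suppose there are two. They can be written as $j$ and $j+b$ with $\ell<b\le r$. The restriction of $\x(W^{(j)})$ to $[0,b+\ell]$ and the restriction of $\x(W^{(j+b)})$ to $[-b,\ell]$ both consist exactly of the entries $W_j,\dots,W_{j+b}$. They are therefore translates of each other by $b$. By stability, each has its anchor in $[0,\ell]$. By equivariance, the anchor of the first also lies in $[b,b+\ell]$. This contradicts $b>\ell$.

Summing over the rotations, we obtain
\begin{align*}
(2r+1)\,\E[H(W)\ind{\phi_\A(W)=0}\mathbf 1_S]&\le\E[H(W)\ind{m(W)\ge1}]\\
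&=(2r+1)\,p\,\E^0[H(W)/m(W)]\;.
\end{align*}
Now (ii) follows from Step 1, \eqref{eq:separated} and \eqref{eq:max}.\qed

\subsection{The gap statistic}\label{sec:gaps}
Let $a=r+1/2$ and assume $n\ge6a$. The \textit{gaps} of a finite subset $E$ of the circle $\R/n\Z$ are the arcs $(t',t]$ between its consecutive points. A singleton has one gap and the empty set has none. Define
\begin{align*}
V(E)=2\,\#\{\text{gaps that contain a point of }E-a\}-\#\{\text{gaps longer than }2a\}\;.
\end{align*}
If $E$ consists of integers, this is the numerator in \eqref{eq:estimator}. Colour $E$ red and $E-a$ blue. When the two sets are disjoint, the first term is the number of colour changes around the circle. It is thus the runs statistic of Wald and Wolfowitz \cite{WW} for $E$ and its translate.

The \textit{neighbours} of a location are the nearest points of $E$ on its two sides.

\begin{lemma}\label{lem:gaps}
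{\rm(i)} We have $|V(E\cup\{x\})-V(E)|\le5$. If no two points of $E\cup\{x\}$ differ by exactly $a$, the increment is determined by $x$ and the neighbours of $x-a$, $x$ and $x+a$.

{\rm(ii)} Let $0<L<a$. Suppose that no difference of two distinct points of $E$ is within $L$ of $\{0,\pm a,\pm2a\}$. For $t\in E$ let $E_t\subset[t,t+L]$ be finite and nonempty. Then $V(\bigcup_tE_t)=V(E)$.
\end{lemma}
\begin{proof}
(i) The case of empty $E$ is clear. Otherwise, add first the blue point $x-a$. The first count increases by one if the gap containing $x-a$ had no blue point, and is unchanged otherwise. This is decided by the neighbours of $x-a$ and of $x$. Next add the red point $x$, which splits a gap. The first count increases by one if both parts contain blue points, and is unchanged otherwise. This is decided by $x$ and the neighbours of $x$ and of $x+a$. The number of long gaps changes by at most one, in a way decided by the neighbours of $x$.

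(ii) The red arcs $[t,t+L]$ and the blue arcs $[t-a,t-a+L]$, $t\in E$, are pairwise disjoint. So the number of colour changes is preserved. Gaps inside a set $E_t$ are shorter than $2a$. Every other gap differs in length by at most $L$ from the corresponding gap of $E$, whose length is not within $L$ of $2a$.
\end{proof}

\subsection{Limiting variance for Poisson processes}\label{sec:poisson}
Put $D(E)=V(E)-\#E$.
\begin{lemma}\label{lem:poisson}
Let $\Pi$ be a Poisson process of rate $q$ on $\R/n\Z$. Let $T=nq$ and, in this lemma, $\lambda=aq$.
\begin{itemize}
\item[\rm(i)] $\E D(\Pi)=0$ and $\var\,D(\Pi)=T\kappa(\lambda)$.
\item[\rm(ii)] If $T\to\infty$ and $\lambda\to\lambda_0\in[0,\infty]$, then $D(\Pi)/\sqrt T\convd N(0,\kappa(\lambda_0))$.
\item[\rm(iii)] If $\Pi'$ is obtained by deleting each point of $\Pi$ independently with probability $\eta$, then $\E[\{D(\Pi)-D(\Pi')\}^2]=O(\eta T)$.
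\end{itemize}
\end{lemma}
\begin{proof}
Rescale so that the rate is one. The circle then has length $T\ge6\lambda$, and the lag $a$ becomes $\lambda$.

(i) For $t\in\Pi$ let $g_t$ be the length of the gap ending at $t$. Let $b_t\le\lambda$ be the distance from $t+\lambda$ back to the last point of $\Pi$ in $[t,t+\lambda]$. Then
\begin{align*}
D(\Pi)=\sum_{t\in\Pi}\zeta_t\;,\qquad\zeta_t=2\,\ind{b_t<g_t}-\ind{g_t>2\lambda}-1\;,
\end{align*}
and $\zeta_t$ depends only on the points in $[t-2\lambda,t+\lambda]$. We use the Mecke formula \cite[Theorem 4.4]{LP}. We also use the identity $\E e^{-(\omega\wedge y)}=(1+e^{-2y})/2$ for a standard exponential variable $\omega$.

Insert a point at $0$. Then $b_0$ has the law of $b:=\omega\wedge\lambda$. Integrating over the points to the left of $0$ replaces $\zeta_0$ with
\begin{align}\label{eq:integrated}
2e^{-b_0}-1-e^{-2\lambda}=2(e^{-b_0}-\E e^{-b})\;.
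\end{align}
Hence $\E\zeta_0=0$. Also $\zeta_0^2=\ind{g_0\le2\lambda}$. Points more than $3\lambda$ apart have independent centred summands, so
\begin{align}\label{eq:mecke}
T^{-1}\var\,D(\Pi)=1-e^{-2\lambda}+2\int_0^{3\lambda}c(h)\,\rmd h\;,
\end{align}
where $c(h)=\E[\zeta_0\zeta_h]$ is computed with points inserted at $0$ and $h$. Since $T\ge6\lambda$, we may compute $c(h)$ on the real line, where it vanishes for $h>3\lambda$. As $g_h\le h$, the variable $\zeta_h$ does not depend on the points to the left of $0$. So $\zeta_0$ can again be replaced with \eqref{eq:integrated}.

Let $h<\lambda$. Then $b_0$ has the law of $\omega\wedge(\lambda-h)$ and depends only on the points in $(h,\lambda]$. The variable $\zeta_h$ depends only on the points in $(0,h)$ and in $(\lambda,\lambda+h]$, and its mean is $1-2\E e^{-(\omega\wedge h)}=-e^{-2h}$. By independence, $c(h)=-e^{-2h}(e^{-2(\lambda-h)}-e^{-2\lambda})$. Thus
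\begin{align}\label{eq:near}
\int_0^\lambda c(h)\,\rmd h=-\lambda e^{-2\lambda}+\tfrac12e^{-2\lambda}-\tfrac12e^{-4\lambda}\;.
\end{align}

Let $h>\lambda$. Integrating over the points to the right of $h$ replaces $\zeta_h$ with $\psi(g_h)$, where
\begin{align*}
\psi(g)=\ind{g\le2\lambda}-2e^{-g}\ind{g\le\lambda}\;.
\end{align*}
If $(\lambda,h)$ contains a point, then $g_h$ is determined by the points in that interval. These are independent of $b_0$, so this case contributes zero. The interval is empty with probability $e^{-(h-\lambda)}$, and then $g_h=h-\lambda+b_0$. For $y\le\lambda$ we have $\int_0^\infty e^{-x}\psi(x+y)\,\rmd x=1-e^{-y}$. Using $\E e^{-2b}=(1+2e^{-3\lambda})/3$, we get
\begin{align}\label{eq:far}
\int_\lambda^\infty c(h)\,\rmd h=-2\,\var(e^{-b})=-\tfrac16+e^{-2\lambda}-\tfrac43e^{-3\lambda}+\tfrac12e^{-4\lambda}\;.
\end{align}
Substituting \eqref{eq:near} and \eqref{eq:far} in \eqref{eq:mecke} yields $\kappa(\lambda)$.

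(ii) For $\lambda_0=0$ this follows from (i). Otherwise $\kappa(\lambda_0)>0$, and we apply \cite[Theorem 1.1]{LPS}. Write $\Delta_xF$ for the increment of a Poisson functional $F$ when a point is added at $x$. That theorem states that if $F$ is centred, has variance one and satisfies $\E\int(\Delta_xF)^2\rmd x<\infty$, then its Wasserstein distance to $N(0,1)$ is at most an absolute constant times
\begin{align*}
\Big\{\int\big(\E[(\Delta_xF)^2(\Delta_yF)^2]\,Q\big)^{1/2}\rmd x\,\rmd y\,\rmd z\Big\}^{1/2}
+\Big\{\int Q\,\rmd x\,\rmd y\,\rmd z\Big\}^{1/2}+\int\E|\Delta_xF|^3\rmd x\;,
\end{align*}
where $Q=\E[(\Delta_x\Delta_zF)^2(\Delta_y\Delta_zF)^2]$.

By Lemma \ref{lem:gaps}(i), $|\Delta_xD|\le6$. For almost all $x,z$, the event $\Delta_x\Delta_zD\ne0$ requires $x$ to become a neighbour of one of $z-\lambda,z,z+\lambda$. Hence
\begin{align*}
P(x,z):=\pr(\Delta_x\Delta_zD\ne0)\le2\sum_{i=-1}^1e^{-\mathrm{dist}(x,\,z+i\lambda)}\;.
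\end{align*}
In particular $\int P(x,z)^{1/4}\rmd x=O(1)$, uniformly in $\lambda$. For $F=D/\sqrt{T\kappa(\lambda)}$, the Cauchy--Schwarz inequality gives $Q=O(T^{-2}\kappa(\lambda)^{-2})\,P(x,z)^{1/2}P(y,z)^{1/2}$. The three terms are therefore $O(T^{-1/2}\kappa(\lambda)^{-3/2})$, and they tend to zero.

(iii) Mark each point as deleted or retained. The functional $F=D(\Pi)-D(\Pi')$ of the marked process is centred, by (i). The Poincar\'e inequality \cite[Theorem 18.7]{LP} bounds its variance by the integral of the mean squared increment with respect to the intensity. Deleted points have total intensity $\eta T$ and increments at most $6$ in absolute value. For a retained point the increment is at most $12$ in absolute value, and it vanishes unless one of the at most six relevant neighbours in $\Pi$ is deleted. That has probability at most $6\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:proof-clt}
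We drop the index $n$ from $k,w,\ell,r,\epsilon$. For large $n$ we have $n\ge6a$. Construct the clusters $Z_j$ at the level $s_0u_n$. By regular variation, the exceedance probability and the error parameter at this level are of the orders $w$ and $\epsilon$. For $v\ge s_0u_n$ put
\begin{align*}
w(v)=\pr(|\X_0|>v)\;,\qquad E(v)=\{1\le j\le n:|\X_j|>v\}\subset\R/n\Z\;.
\end{align*}
For a cluster $z$, let $O_v(z)\subset[0,\ell]$ be the set of exceedances of $s_0u_nz/v$, and let $\exc_v(z)=\#O_v(z)$.

\paragraph{Moments of the clusters.}
Two covered exceedances belong to the same cluster if and only if they are at most $\ell$ apart. A covered exceedance of $v$ is the first one in its cluster if and only if the preceding $\ell$ norms do not exceed $v$. Hence \eqref{eq:transport} and \eqref{eq:uncovered} give
\begin{align}\label{eq:moments}
\begin{split}
\pr(\exc_v(Z_0)>0)&=\vartheta_\ell(v)w(v)+O(w\epsilon)\;,\qquad
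\E[\exc_v(Z_0)]=w(v)+O(w\epsilon)\;,\\
\E[\exc_v(Z_0)^2]&=\sum_{|j|\le\ell}\pr(|\X_0|>v,|\X_j|>v)+O(w\ell\epsilon)\;.
\end{split}
\end{align}
By \eqref{eq:rates}, $\ell\epsilon\to0$ and $k\epsilon=o(\sqrt k)$.

\paragraph{Poisson approximation.}
Take $Z_1^\dag,\dots,Z_n^\dag$ from Lemma \ref{lem:coupling}(ii). Let $p=\pr(Z_0\ne0)$ and $q=-\log(1-p)=p(1+O(w))$. We can realize $Z_j^\dag$ as the mark of the first point in $(j-1,j]$ of a Poisson process of rate $q$, and as zero if there is no such point. Here the marks $z_t$ are independent, with the law of $Z_0$ given $Z_0\ne0$. Let $\Pi_v$ be the Poisson process of those points $t$ for which $\exc_v(z_t)>0$, and put
\begin{align*}
K(v)=\#\Pi_v\;,\qquad N(v)=\sum_{t\in\Pi_v}\exc_v(z_t)\;.
\end{align*}

We pass from $E(v)$ to the union of the sets $\lceil t\rceil+O_v(z_t)$, $t\in\Pi_v$, counted with multiplicities, by inserting and deleting points. The expected number of operations is $O(k\epsilon)$. Indeed, uncovered exceedances require $O(nw\epsilon)$ operations, and the two ends of the sample require $O(\ell w)$. Mismatches between $Z_j$ and $Z_j^\dag$ require $O(nw\epsilon)$, and additional Poisson points in a unit cell require $O(nw^2)$.

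The set $\lceil t\rceil+O_v(z_t)$ lies in $[t,t+L]$, where $L=\ell+1<a$. Remove, together with their sets, all $t\in\Pi_v$ for which another point of $\Pi_v$ is within $L$ of $t+\{0,\pm a,\pm2a\}$. By the Mecke formula, the expected number of points removed is $O(nw\cdot Lq)=O(k\epsilon)$. Lemma \ref{lem:gaps}(ii) applies to what remains. By Lemma \ref{lem:gaps}(i), each operation changes $V$ by at most $5$. Therefore, uniformly in $r$,
\begin{align}\label{eq:approx}
\E|V(E(v))-V(\Pi_v)|+\E|\#E(v)-N(v)|=O(k\epsilon)=o(\sqrt k)\;.
\end{align}
With $\Gamma(v)=V(E(v))-\vartheta\,\#E(v)$, this gives
\begin{align}\label{eq:decomposition}
\Gamma(v)=D(\Pi_v)+\{K(v)-\vartheta N(v)\}+o_P(\sqrt k)\;.
\end{align}

\paragraph{Deterministic thresholds.}
For fixed $x\in\R$ choose $v_x$ with $nw(v_x)=k+x\sqrt k$, where $v_0=u_n$. Regular variation gives $v_x/u_n\to1$. By \eqref{eq:moments} and \eqref{eq:bias},
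\begin{align}\label{eq:means}
\E K(v_x)=\vartheta(k+x\sqrt k)+o(\sqrt k)\;,\qquad\E N(v_x)=k+x\sqrt k+o(\sqrt k)\;.
\end{align}
In particular the rate of $\Pi_{v_0}$ is asymptotic to $\vartheta w$. Lemma \ref{lem:poisson}(ii) yields
\begin{align*}
D(\Pi_{v_0})/\sqrt k\convd N(0,\vartheta\kappa(\vartheta\tau))\;.
\end{align*}

Given $\Pi_{v_0}$, the variable $K(v_0)-\vartheta N(v_0)$ is a sum of $K(v_0)$ independent, identically distributed terms $1-\vartheta\exc_{v_0}(z_t)$, and $K(v_0)/k\to\vartheta$ in probability. The terms are bounded by $\ell+1=o(\sqrt k)$. Their mean is $o(k^{-1/2})$, by \eqref{eq:means}. Their second moment tends to $\sigma^2/\vartheta$, by \eqref{eq:moments} and \eqref{eq:second-moment}. By Lindeberg's theorem, the conditional law of the sum divided by $\sqrt k$ converges in probability to $N(0,\sigma^2)$. The two terms in \eqref{eq:decomposition} are thus asymptotically independent, and
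\begin{align}\label{eq:clt-fixed}
\Gamma(v_0)/\sqrt k\convd N\big(0,\sigma^2+\vartheta\kappa(\vartheta\tau)\big)\;.
\end{align}

Up to sign, $K(v_x)-K(v_0)$ and $N(v_x)-N(v_0)$ are compound Poisson variables with jumps in $[0,\ell+1]$ and with means $O(\sqrt k)$. Their variances are therefore $O(\ell\sqrt k)=o(k)$. Moreover, one of $\Pi_{v_x}$ and $\Pi_{v_0}$ is an independent thinning of the other, with deletion probability $O(k^{-1/2})$. Lemma \ref{lem:poisson}(iii) and \eqref{eq:approx}--\eqref{eq:means} now give, for each fixed $x$,
\begin{align}\label{eq:local}
\Gamma(v_x)-\Gamma(v_0)=o_P(\sqrt k)\;,\qquad\#E(v_x)-\#E(v_0)=x\sqrt k+o_P(\sqrt k)\;.
\end{align}
Also $\var\,N(v_0)=O(k)$, so that $\#E(v_0)=k+O_P(\sqrt k)$.

\paragraph{The random threshold.}
Fix $\eta>0$ and take a finite grid of mesh $\eta$ that covers a sufficiently large interval around zero. By the last two statements on $\#E(\cdot)$, the following holds for large $n$ with probability at least $1-\eta$: there are consecutive grid points $x<x'$ such that
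\begin{align*}
\#E(v_x)\le k<\#E(v_{x'})\le\#E(v_x)+2\eta\sqrt k\;.
\end{align*}
Then $v_{x'}<\widehat u_n\le v_x$, and so $E(v_x)\subset E(\widehat u_n)\subset E(v_{x'})$. Since $k\widehat\vartheta_{n,r}=V(E(\widehat u_n))$, Lemma \ref{lem:gaps}(i) gives
\begin{align*}
|k(\widehat\vartheta_{n,r}-\vartheta)-\Gamma(v_x)|\le12\eta\sqrt k\;.
\end{align*}
The grid is finite and $\eta$ is arbitrary, so \eqref{eq:local} implies $k(\widehat\vartheta_{n,r}-\vartheta)=\Gamma(v_0)+o_P(\sqrt k)$. The theorem follows from \eqref{eq:clt-fixed}.\qed

\end{document}
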